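\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,fullpage}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{mydef}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Property}
\newtheorem{rem}{Remark}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\MM}{\mathbb{M}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand*\diff{\mathop{}\!\mathrm{d}}

\title{Exact simulation of continuous \textit{indetermination}\\ from draws of its H\"older margins}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
One draw from each of two unknown densities $f$ and $g$ on $[0,1]$ gives a draw from their independence coupling. We ask how many draws give one exact draw from their \textit{indetermination} coupling $f(x)+g(y)-1$. We assume that the margins range over a known H\"older ball of any order $s>0$ and have known lower bounds $a,b<1$ with $a+b>1$. We construct an exact simulator whose number $N$ of draws satisfies
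$\PP(N>n)=O\big(n^{-s/(2s+1)}(\log n)^{-s/(2s+2)}\big)$
uniformly on this class, and we prove that no exact simulator can replace $O$ by $o$. Every exact simulator has $\EE\sqrt N=\infty$ for some margins in the class, although $n$ draws suffice for an approximate draw with error $O((\log n/n)^s)$. The lower bound extends to every pointwise coupling function other than independence.
\end{abstract}

\section{Introduction}

A way of coupling two laws is most useful when it can be applied without knowing them. Independence is of this kind. If one source produces draws with density $f$ and another produces draws with density $g$, a draw from each, placed side by side, has density $f(x)g(y)$. This paper measures how far \textit{indetermination} is from having that property.

Continuous indetermination was studied by Bertrand, Broniatowski and Marcotorchino~\cite{BBM}. For two densities on $[0,1]$ such that
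\begin{equation}\label{eq:eligible}
\min f+\min g\ge 1,
\end{equation}
it is the coupling with density
\begin{equation*}
\pi^+_{f,g}(x,y)=f(x)+g(y)-1 .
\end{equation*}
Among all couplings it minimizes the average likelihood $\int\pi^2$, as independence maximizes entropy. These authors show that the symmetry between the two stops at the copula: the copula of $\pi^+_{f,g}$ depends on the margins. Their observation suggests an operational question. If the margins are available only through independent draws, can we produce a point whose law is exactly $\pi^+_{f,g}$, and how many draws does it take?

For known discrete margins, a sampler is given in~\cite[Proposition~2.7]{B26}; see also~\cite{BBM20}. It subtracts a uniform component from each margin. With unknown margins this subtraction is a problem of \emph{Bernoulli factories}, a subject that arose in regenerative simulation~\cite{AGT}. Keane and O'Brien~\cite{KO} determined which functions of an unknown coin can be simulated, and Nacu and Peres~\cite{NP} obtained exponential tails for analytic functions. Their theorem, combined with rejection sampling, settles our question for margins on finite sets that satisfy the positivity condition with a known slack: the number of draws then has an exponential tail. Extensions to several coins and to dice are found in~\cite{DHKN,MLNW,PS}, and exact sampling from a power of an unknown discrete law is studied in~\cite{Pow}. Approximate sampling from a posterior whose prior is known only through draws is studied in~\cite{CL}. These results do not cover exact simulation of $\pi^+_{f,g}$, where the unknown is a function and the output must be correct at every scale.

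We answer the question for margins in a known H\"older ball of order $s>0$, with known lower bounds $a,b<1$ whose sum exceeds $1$. Put
\begin{equation}\label{eq:rho}
\rho(n)=n^{-\gamma}(\log n)^{-\beta},\qquad \gamma=\frac{s}{2s+1},\qquad \beta=\frac{s}{2s+2}.
\end{equation}
There is an exact simulator that uses more than $n$ draws with probability $O(\rho(n))$, uniformly over the margins (Theorem~\ref{th:upper}). None achieves $o(\rho(n))$ uniformly (Theorem~\ref{th:lower}). The power $n^{-\gamma}$ is the classical rate for estimating the margins~\cite{Tsy}, and exact simulation improves on it by the logarithmic factor in~\eqref{eq:rho} and no more. Since $\gamma<1/2$, no order of H\"older smoothness allows a finite expected number of draws throughout the class.

This cost is due to exactness. With $n$ draws one can produce a point whose law is within $O((\log n/n)^s)$ of $\pi^+_{f,g}$ in total variation. The situation differs from that of a single coin and a target function of non-integer H\"older smoothness, where exact simulation attains the corresponding approximation rate~\cite{HNP}.

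Several ingredients are borrowed. We use the theorem of Nacu and Peres and their simulation of power series, rejection sampling driven by factory coins as in~\cite{DHKN}, and a random level in a telescoping series as in~\cite{McL,RG}. Random walks were used for linear factories by Huber~\cite{Hub}. The lower bound starts from the usual cube of local perturbations~\cite{Tsy}. Two further arguments produce the rate~\eqref{eq:rho}. The simulator lets many unlikely trials share the same draws, and corrects exactly the convexity that this introduces. The lower bound shows that every simulator has to pay for such a correction.

Section~\ref{sec:upper} constructs the simulator. Section~\ref{sec:lower} shows that neither the slack nor the bound on smoothness can simply be dropped, proves that the tail is optimal, and characterizes independence among pointwise coupling functions.

\section{Exact simulation of indetermination}\label{sec:upper}

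\subsection{Margins and simulators}

Fix $s>0$, $L>1$ and $a,b\in(0,1)$. Unless stated otherwise we assume
\begin{equation*}
\Delta=a+b-1>0 .
\end{equation*}
With $r=\lceil s\rceil-1$, the H\"older norm on $[0,1]$ is
$$\|f\|_s=\sum_{i=0}^r\|f^{(i)}\|_\infty+\sup_{x\ne x'}\frac{|f^{(r)}(x)-f^{(r)}(x')|}{|x-x'|^{s-r}} .$$
Let $\FF_a$ be the set of probability densities $f\ge a$ with $\|f\|_s\le L$, and define $\FF_b$ likewise. These sets are convex, compact for the uniform norm, and contain the uniform density. In this section $C$ denotes constants that depend only on $a,b,s,L$. We shall use the identity
\begin{equation}\label{eq:exponents}
\gamma(1+2\beta)=2\beta .
\end{equation}

\begin{mydef}[Exact simulator]
A simulator has access to an i.i.d.\ sequence with density $f$, an i.i.d.\ sequence with density $g$, and auxiliary randomness, all independent. At each step it decides, as a measurable function of what it has seen, whether to read the next draw of one of the sequences or to stop and return a point of $[0,1]^2$. Its cost $N$ is the total number of draws read. It is exact if, for every $(f,g)\in\FF_a\times\FF_b$, it stops almost surely and its output has density $\pi^+_{f,g}$.
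\end{mydef}

The simulator may depend on $a,b,s,L$. Computation and auxiliary randomness are free.

\subsection{Basic lemmas}

For a nonnegative random variable $T$, write $\|T\|=\inf\{t>0:\EE e^{T/t}\le2\}$. Then $\EE T\le\|T\|$ and $\PP(T>n)\le2e^{-n/\|T\|}$. A \emph{sign} is a random variable with values in $\{-1,1\}$. The next lemma is \cite[Theorem~2]{NP}, with the uniformity given by \cite[Proposition~21]{NP}.

\begin{lemma}[Nacu and Peres]\label{lem:NP}
Let $H$ be real analytic on a closed interval contained in $(0,1)$, with values in $(0,1)$. There is a procedure which, for every $p$ in that interval, turns independent coins of probability $p$ into one coin of probability $H(p)$. The number $T$ of coins it reads satisfies $\sup_p\|T\|<\infty$.
\end{lemma}

To compose procedures we use a quantitative form of \cite[Proposition~12]{NP}.

\begin{lemma}[Composition]\label{lem:comp}
Let $T_1,T_2,\dots$ be i.i.d.\ and nonnegative with $\|T_1\|\le u$. Let $\nu$ be a random nonnegative integer, possibly depending on them, with $\|\nu\|\le v$, where $v\ge1$. Then $\|T_1+\dots+T_\nu\|\le8uv$.
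\end{lemma}
\begin{proof}
Call the sum $T$. For $t>0$,
$$\PP(T>2uvt)\le\PP(\nu>vt)+\PP\big(T_1+\dots+T_{\lfloor vt\rfloor}>2uvt\big)\le2e^{-t}+2^{vt}e^{-2vt}\le3e^{-t}.$$
Hence $\EE e^{T/(8uv)}\le1+\frac34\int_0^\infty e^{-3t/4}\diff t=2$.
\end{proof}

\begin{lemma}[Amplification]\label{lem:amp}
For every real $K\ge1$ there is a procedure which turns independent signs of unknown mean $\epsilon$, where $K|\epsilon|\le1/16$, into one sign of mean $K\epsilon$. The number $T$ of signs it reads satisfies $\|T\|\le CK^2$ with an absolute constant.
\end{lemma}
\begin{proof}
The proof is given in Appendix~\ref{app:amp}.
\end{proof}

At level $j$ we divide $[0,1]$ into $k=2^j$ equal \emph{cells}. Let $P_j$ be the orthogonal projection of $L^2[0,1]$ onto the functions that are polynomials of degree at most $r$ on each cell, and let $D_j=P_{j+1}-P_j$. Expansion in Legendre polynomials shows that the kernel of $P_j$ is bounded by $(r+1)^2k$. Thus, for $x$ in a cell $I$, both $P_jf(x)$ and $D_jf(x)$ are integrals of $f$ over $I$ against known functions bounded by $3(r+1)^2k$. Comparing $f$ with a Taylor polynomial on each cell gives, with $A=2L(1+(r+1)^2)$,
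\begin{equation}\label{eq:approx}
\|f-P_jf\|_\infty\le A2^{-js},\qquad\|D_jf\|_\infty\le A2^{-js},\qquad\int_0^1D_jf=0 .
\end{equation}

A \emph{batch} at level $j$ consists of a Poisson number of draws from one margin, with mean $k$. Its restriction to a cell $I$ is a \emph{block} of $I$. A batch from $f$ is a Poisson process with intensity $kf$, so its $k$ blocks are independent.

\begin{lemma}[Local signs]\label{lem:local}
Put $\Gamma=6L(r+1)^2$. Given $x$ in a cell $I$ of level $j$, we can produce a sign of mean $P_jf(x)/\Gamma$, or one of mean $D_jf(x)/\Gamma$, by reading $T$ independent blocks of $I$, where $\|T\|\le C$. The same holds for $g$.
\end{lemma}
\begin{proof}
It suffices to produce a sign of mean $\frac{k}{2L}\int_I\varphi f$ for a known function with $|\varphi|\le1$. Let $f_I=k\int_If\in[a,L]$. A block is empty with probability $p=e^{-f_I}$. Lemma~\ref{lem:NP}, applied to $-\log(p)/(2L)$ on $[e^{-L},e^{-a}]$, gives a coin of probability $f_I/(2L)$.

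If this coin fails, return a fair sign. Otherwise read further blocks until one is nonempty, choose one of its points $X$ uniformly, and return a sign of conditional mean $\varphi(X)$. The point $X$ has density $kf/f_I$ on $I$, so the mean is as required. The number of further blocks is geometric with success probability at least $1-e^{-a}$.
\end{proof}

\subsection{Simulation at a fixed resolution}

Throughout, $j_0$ is a sufficiently large integer depending only on $a,b,s,L$.

\begin{prop}[Coarse part]\label{prop:coarse}
Fix $w\in[0,\Delta/2]$. For $j\ge j_0$, the density proportional to
$$h(x,y)=P_jf(x)+P_jg(y)-1-w$$
can be simulated exactly at a cost $N$ with $\|N\|=O(2^j)$, uniformly in $j$, $f$ and $g$.
\end{prop}
\begin{proof}
We may assume $2A2^{-j_0s}\le\Delta/4$, so that $\Delta/4\le h\le2L$ by~\eqref{eq:approx}. Propose $(x,y)$ uniformly. Using one of the two margins at random in Lemma~\ref{lem:local} gives a coin of probability
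$$\frac12+\frac{h(x,y)+1+w}{4\Gamma}\in\Big[\frac12,\frac23\Big].$$
Lemma~\ref{lem:NP}, applied to an affine function on the interval corresponding to $\Delta/4\le h\le 2L$, turns such coins into a coin of probability $h(x,y)/(4L)$. Accept the proposal if this coin succeeds, and otherwise start again.

The number of proposals is geometric with success probability at least $\Delta/(16L)$. Take each block from a new batch. The size of a batch has norm $O(2^j)$, and Lemma~\ref{lem:comp} gives the bound.
\end{proof}

\begin{prop}[Approximate simulation]\label{prop:approx}
For each $n\ge2$ there is a simulator with $N\le n$ whose output law is within $C(\log n/n)^s$ of $\pi^+_{f,g}$ in total variation, for all $(f,g)\in\FF_a\times\FF_b$.
\end{prop}
\begin{proof}
We may assume that $n$ is large. Use Property~\ref{prop:coarse} with $w=0$ and $2^j$ within a factor $2$ of $cn/\log n$. For small $c$, more than $n$ draws are requested with probability at most $2n^{-s}$. In that case stop and return an arbitrary point. By~\eqref{eq:approx} the error is at most $A2^{-js}+2n^{-s}$.
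\end{proof}

\subsection{Simulation of one detail}

To be exact we must add back the details $D_jf$ and $D_jg$. A detail becomes a multiple of a density when a large enough constant is added to it. We take
\begin{equation}\label{eq:wj}
\eta_j=j^{-\beta},\qquad w_j=16A\,2^{-js}\,\frac{1+\eta_j^2}{\eta_j},
\end{equation}
and define two sample sizes
$$n_j'=2^{j(2s+1)}j^{-1-2\beta},\qquad n_j''=2^{j(2s+1)} .$$

\begin{prop}[One detail]\label{prop:detail}
For $j\ge j_0$, the density $1+D_jf/w_j$ on $[0,1]$ can be simulated exactly at a cost $N_j$ such that, for all $n>0$,
$$\PP(N_j>n)\le C\min\Big(1,\frac{n_j'}{n}\Big)+C\eta_j^2\min\Big(1,\frac{n_j''}{n}\Big).$$
The same holds for $g$.
\end{prop}
\begin{proof}
Write $k=2^j$, $\eta=\eta_j$, $\ell=\lfloor j/4\rfloor$, and
$$K=\frac{\Gamma2^{js}}{16A},\qquad z(x)=K\,\frac{D_jf(x)}{\Gamma}.$$
Then $|z|\le1/16$ and $\int z=0$. For $j_0$ large, $\ell\ge2$ and $K\eta/\ell\ge1$. By Lemmas~\ref{lem:comp}, \ref{lem:amp} and~\ref{lem:local}, blocks of the cell of $x$ give two kinds of signs:
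\begin{itemize}
\item a \emph{weak} sign, of mean $\eta z(x)/\ell$, from a number of blocks of norm at most $\sigma=C(K\eta/\ell)^2$;
\item a \emph{strong} sign, of mean $z(x)$, from a number of blocks of norm at most $CK^2$.
\end{itemize}
Consider the polynomial
$$R(z)=\frac{(1+\eta z/\ell)^\ell-1-\eta z}{\eta^2}=\sum_{i=2}^\ell c_iz^i,\qquad0\le c_i\le\frac1{i!}.$$
To obtain a sign of mean $R(z(x))$, multiply $i$ independent strong signs with probability $c_i$, and use a fair sign with the remaining probability. This reads at most $CK^2$ blocks on average.

\medskip\noindent\emph{The procedure.}
Define $q$ by $q/2=(1-q)2^{-\ell}\eta^2$; note that $0<q\le1/2$. Repeat the following trial until a point is accepted. Draw $x$ uniformly, and then:
\begin{enumerate}
\item with probability $1-q$ (a \emph{cheap} trial), produce $\ell$ weak signs and accept $x$ if all equal $+1$;
\item with probability $q$ (a \emph{costly} trial), produce a sign of mean $R(z(x))$ and accept $x$ if it equals $-1$.
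\end{enumerate}
Costly trials take each block from a new batch. Cheap trials share one sequence of batches, used for nothing else. When a cheap trial needs a block of $I$, it takes the first unread block of $I$ in that sequence, and a new batch is drawn only if there is none.

All blocks are independent, each is read at most once, and no decision depends on an unread block. The trials, together with the numbers of blocks they read, are therefore i.i.d.

\medskip\noindent\emph{Exactness.}
Given $x$, a trial accepts with probability
$$(1-q)2^{-\ell}\Big(1+\frac{\eta z(x)}\ell\Big)^\ell+\frac q2\big(1-R(z(x))\big)=(1-q)2^{-\ell}\big(1+\eta^2+\eta z(x)\big).$$
So each trial accepts with probability $\alpha=(1-q)2^{-\ell}(1+\eta^2)\ge2^{-\ell-1}$. The output has density $1+\eta z/(1+\eta^2)$, which equals $1+D_jf/w_j$.

\medskip\noindent\emph{Cost of the costly trials.}
By Wald's identity their expected number is $q/\alpha\le2\eta^2$. The number $N''$ of draws they use thus satisfies
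\begin{equation}\label{eq:costly}
\PP(N''>0)\le2\eta^2,\qquad\EE N''\le C\eta^2kK^2\le C\eta^2n_j'' .
\end{equation}

\medskip\noindent\emph{Cost of the cheap trials.}
Fix a cell $I$. Let $t_I$ be the number of shared blocks of $I$ read by one trial, and $T_I$ the total over the run. We have $t_I=0$ unless the trial is cheap and $x\in I$. In that case $t_I$ is, given $x$, a sum of $\ell$ independent variables of norm at most $\sigma$. Since $2\ell+2\le j$,
$$\EE\big[e^{t_I/\sigma}-1\big]\le2^\ell/k\le\alpha/2 .$$
Summing over the number of rejected trials, we find
$$\EE e^{T_I/\sigma}=\frac{\EE[e^{t_I/\sigma};\text{ accept}]}{1-\EE[e^{t_I/\sigma};\text{ reject}]}\le\frac{\alpha+\alpha/2}{\alpha-\alpha/2}=3 .$$
Jensen's inequality now gives $\EE\max_IT_I\le\sigma\log(3k)$.

The number of shared batches drawn is $\max_IT_I$. It is a stopping time for the sequence of shared batches, given all other randomness. By Wald's identity, the number $N'$ of draws in those batches satisfies
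\begin{equation}\label{eq:cheap}
\EE N'\le k\sigma\log(3k)\le CkK^2\eta^2/j\le Cn_j' .
\end{equation}
Since $N_j=N'+N''$, the result follows from~\eqref{eq:costly}, \eqref{eq:cheap} and Markov's inequality.
\end{proof}

\begin{rem}[Origin of the logarithm]
Lemma~\ref{lem:amp} spends about $(K\eta)^2$ blocks on one sign of mean $\eta z$. The $\ell$ weak signs together spend $\ell$ times fewer and have the same first-order effect on the output. Acceptance becomes rare, but the many trials mostly fall in different cells and so use the same batches. The remaining defect is the convexity of $(1+\eta z/\ell)^\ell$, which the costly trials remove.
\end{rem}

\subsection{The simulator}

\begin{theorem}[Upper bound]\label{th:upper}
Let $s>0$, $L>1$ and $a,b\in(0,1)$ with $a+b>1$. There is an exact simulator such that, for all $n\ge2$,
$$\sup_{(f,g)\in\FF_a\times\FF_b}\PP_{f,g}(N>n)\le C\,n^{-\frac s{2s+1}}(\log n)^{-\frac s{2s+2}} .$$
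\end{theorem}
\begin{proof}
Take $j_0$ so large that $w=2\sum_{j\ge j_0}w_j\le\Delta/2$. By~\eqref{eq:approx},
$$\pi^+_{f,g}(x,y)=\big[P_{j_0}f(x)+P_{j_0}g(y)-1-w\big]+\sum_{j\ge j_0}\big[w_j+D_jf(x)\big]+\sum_{j\ge j_0}\big[w_j+D_jg(y)\big].$$
Every bracket is nonnegative. The first has mass $1-w$ and each bracket of index $j$ has mass $w_j$. These masses do not depend on the margins, so we can select a bracket with probability equal to its mass. We simulate the first by Property~\ref{prop:coarse}. We simulate any other by Property~\ref{prop:detail}, with the remaining coordinate uniform. The output has density $\pi^+_{f,g}$.

By~\eqref{eq:exponents} and~\eqref{eq:wj},
$$w_j\asymp2^{-js}j^{\beta}\asymp\rho(n_j'),\qquad w_j\eta_j^2\asymp2^{-js}j^{-\beta}\asymp\rho(n_j'').$$
Consequently
$$\PP(N>n)\le2e^{-n/C}+C\sum_{j\ge j_0}\rho(n_j')\min\Big(1,\frac{n_j'}n\Big)+C\sum_{j\ge j_0}\rho(n_j'')\min\Big(1,\frac{n_j''}n\Big).$$
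Let $(n_j)$ be either of the two sequences. Since $n_{j+1}/n_j\to2^{2s+1}$ and $0<\gamma<1$, the numbers $\rho(n_j)$ decrease geometrically and the numbers $n_j\rho(n_j)$ increase geometrically. The terms with $n_j>n$ therefore sum to $O(\rho(n))$, and so do those with $n_j\le n$.
\end{proof}

\section{The cost of exactness}\label{sec:lower}

\subsection{Reduction to one margin}

\begin{mydef}[Residual sampler]
Let $\lambda,\kappa>0$. A residual sampler on a set of densities reads draws from an unknown $f$ in the set, stops almost surely, and returns either nothing or a point of $[0,1]$. For every Borel set $B$, it returns a point of $B$ with probability $\lambda\int_B(f-\kappa)$.
\end{mydef}

An exact simulator provides a residual sampler. Fix a continuous non-uniform margin $g$, let $J=\{y:g(y)<1\}$, and count the draws from $g$ as auxiliary randomness. If the simulator returns $(x,y)$, return $x$ when $y\in J$ and nothing otherwise. Then
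\begin{equation}\label{eq:reduction}
\int_J\pi^+_{f,g}(x,y)\diff y=\lambda\big(f(x)-\kappa\big),\qquad\lambda=|J|>0,\qquad\kappa=\frac1{|J|}\int_J(1-g)>0 .
\end{equation}
The cost does not increase.

For a residual sampler we write $X_1,\dots,X_N$ for the draws read. An event is \emph{determined by the run} if it is measurable at the stopping time $N$ for the filtration generated by the auxiliary randomness and the draws. For such an event $G$ and positive densities $f,\tilde f$ in the set, summing over the values of $N$ gives
\begin{equation}\label{eq:change}
\PP_{\tilde f}(G)=\EE_f\Big[\one_G\prod_{l\le N}\frac{\tilde f(X_l)}{f(X_l)}\Big].
\end{equation}

\subsection{Local perturbations and draws without matchings}\label{ssec:cube}

Fix a $C^\infty$ function $\psi$ with compact support in $(0,1)$ such that $|\psi|\le1$, $\int\psi=0$ and $\psi=1$ on $[1/8,3/8]$. Divide $[0,1]$ into $k$ equal cells $I_1,\dots,I_k$ and put $\psi_i(x)=\psi(kx-i+1)$. Then $\psi_i=1$ on an interval $B_i\subset I_i$ of length $1/(4k)$. Given a continuous positive density $f_0$ and $0<\delta\le\frac12\min f_0$, set
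$$f_\theta=f_0+\delta\sum_{i=1}^k\theta_i\psi_i,\qquad\theta\in\{-1,0,1\}^k .$$

Consider a residual sampler on a set containing all these densities. Let $\PP$ be the law of the experiment in which $\theta$ is uniform and the sampler is run on $f_\theta$. Let $E_i$ be the event that it returns a point of $B_i$. Put
$$u_i=\frac{\delta\psi_i}{f_0},\qquad Z_i^\pm=\prod_{l\le N}\big(1\pm u_i(X_l)\big).$$
For an event $G$ determined by the run and a family $\Phi=(\Phi_i)_{i\le k}$ of random variables, define
$$\MM[\Phi]=\sum_{i=1}^k\EE\big[\Phi_i\one_{E_i\cap G}\,\big|\,\theta_i=0\big].$$
This is integration against a positive measure. The events $E_i$ are disjoint and $\PP(\theta_i=0)=1/3$, so
\begin{equation}\label{eq:dom}
\MM[\Phi]\le3\,\EE[\Phi]\qquad\text{if $\Phi\ge0$ does not depend on $i$.}
\end{equation}
Finally, let $U$ be the event that there is no matching, that is, that $X_1,\dots,X_N$ lie in distinct cells.

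\begin{lemma}[Slope and curvature]\label{lem:diff}
With $\omega=\lambda/4$,
\begin{align}
\MM\big[\tfrac12(Z^+-Z^-)\big]&\ge\omega\delta-3\PP(G^c),\label{eq:slope}\\
\MM\big[\tfrac12(Z^++Z^-)-1\big]&\le3\PP(G^c),\label{eq:curv}\\
\MM\big[\tfrac12(Z^+-Z^-)\one_U\big]&\le\omega\delta\big(1-\kappa+o(1)\big),\label{eq:nomatch}
\end{align}
where $o(1)$ tends to $0$ as $k\to\infty$ and depends only on $k$, $f_0$ and $\kappa$.
\end{lemma}
\begin{proof}
Put $Z_i^0=1$ and $m=\lambda\sum_i\int_{B_i}(f_0-\kappa)$. For $\vartheta\in\{-1,0,1\}$, the definition of a residual sampler gives
$$\sum_i\PP(E_i\mid\theta_i=\vartheta)=m+\vartheta\omega\delta .$$
Changing $\theta_i$ from $0$ to $\vartheta$ multiplies $f_\theta$ by $1+\vartheta u_i$, whatever the other coordinates are. So~\eqref{eq:change} gives $\MM[Z^\vartheta]=\sum_i\PP(E_i\cap G\mid\theta_i=\vartheta)$. As the $E_i$ are disjoint,
$$m+\vartheta\omega\delta-3\PP(G^c)\le\MM[Z^\vartheta]\le m+\vartheta\omega\delta .$$
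This proves~\eqref{eq:slope} and~\eqref{eq:curv}.

On $U$ the cell $I_i$ contains at most one draw, so $\frac12|Z_i^+-Z_i^-|\le\delta/\inf_{I_i}f_0$. The left side of~\eqref{eq:nomatch} is then at most
$$\lambda\delta\sum_i\frac{\int_{B_i}(f_0-\kappa)}{\inf_{I_i}f_0}=\omega\delta\Big(\int_0^1\Big(1-\frac\kappa{f_0}\Big)+o(1)\Big).$$
Jensen's inequality gives $\int1/f_0\ge1$, which finishes the proof.
\end{proof}

Runs without matchings thus miss a fraction $\kappa$ of the required slope. This already shows that smoothness without a known bound is not enough. We also record that condition~\eqref{eq:eligible} without slack is not enough.

\begin{prop}[Role of the hypotheses]\label{prop:necessary}
\leavevmode
\begin{enumerate}
\item If $a+b>1$, no simulator is exact for all $C^\infty$ densities $f\ge a$ and $g\ge b$.
\item If $a+b=1$ and $L$ is large enough, no simulator is exact on $\FF_a\times\FF_b$.
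\end{enumerate}
\end{prop}
\begin{proof}
For the first point, apply~\eqref{eq:reduction} and take $f_0=1$, $\delta=(1-a)/2$ and $G=U$. On $U$ the likelihood ratio of $f_\theta$ to $f_0$ is a product of factors involving distinct coordinates of $\theta$, so its average over $\theta$ is $1$. Hence $\PP(U)=\PP_{f_0}(U)$. This tends to $1$ as $k\to\infty$, since under $f_0$ the sampler reads finitely many distinct points. Now~\eqref{eq:slope} and~\eqref{eq:nomatch} give $\omega\delta\le\omega\delta(1-\kappa)$, a contradiction.

For the second point, choose smooth densities $f\ge a$ and $g\ge b$ equal to $a$ and $b$ on $[0,1/2]$. They belong to the classes if $L$ is large. For these margins, an exact simulator returns a point of $[0,1/2]^2$ with probability $0$. Both densities are positive, so for each $n$ the event of doing so within $n$ draws is also null for uniform margins. But for uniform margins the union of these events must have probability $1/4$.
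\end{proof}

\subsection{Optimality of the tail}

\begin{prop}[Local lower bound]\label{prop:local}
Let $\mathcal O$ be a nonempty relatively open subset of $\FF_a$, for the uniform norm. No residual sampler on $\mathcal O$ satisfies $\sup_{f\in\mathcal O}\PP_f(N>n)=o(\rho(n))$.
\end{prop}
\begin{proof}
Suppose that $p(n)=\sup_{f\in\mathcal O}\PP_f(N>n)$ is $o(\rho(n))$. Since $\gamma<1/2$, integration of the tail gives
\begin{equation}\label{eq:moments}
\sup_{f\in\mathcal O}\EE_f\sqrt{\min(N/n,1)}=\frac1{2\sqrt n}\int_0^n\frac{p(t)}{\sqrt t}\diff t\ \text{ at most, which is }\ o(\rho(n)).
\end{equation}
The same bound holds for $\EE_f\min(N/n,1)$, which is smaller.

By mixing an element of $\mathcal O$ with a little of the uniform density, we find $f_0\in\mathcal O$ with $\min f_0>a$ and $\|f_0\|_s<L$. We have $\|\sum_i\theta_i\psi_i\|_s=O(k^s)$ uniformly in $\theta$. So with $\delta=c_0k^{-s}$ and $c_0>0$ small, all the $f_\theta$ lie in $\mathcal O$ for large $k$. From now on $k\to\infty$, and constants do not depend on $k$. Put
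$$\Lambda=\log k,\qquad n_1=k\delta^{-2},\qquad n_2=n_1\Lambda^{-1-2\beta}.$$
By~\eqref{eq:exponents},
\begin{equation}\label{eq:scales}
\rho(n_1)\asymp\delta\Lambda^{-\beta},\qquad\rho(n_2)\asymp\delta\Lambda^{\beta}.
\end{equation}
We shall show that runs with a matching contribute only $o(\delta)$ to the slope.

\medskip\noindent\emph{Step 1: choice of $G$.}
For $n\ge0$ let
$$S_{i,n}=\sum_{l\le n}\operatorname{artanh}u_i(X_l),\qquad V_{i,n}=-\frac12\sum_{l\le n}\log\big(1-u_i(X_l)^2\big)\ge0 .$$
Write $S_i,V_i$ for their values at $n=N$, so that $Z_i^\pm=e^{\pm S_i-V_i}$.

Under any $f_\theta$, the terms of $S_{i,n}$ are i.i.d., bounded by $C\delta$, and have variance at most $C\delta^2/k=C/n_1$. Their mean is $O(1/n_1)$, because $\int u_if_0=0$. Also, $V_{i,n}$ is at most $C\delta^2$ times the number of the first $n$ draws that fall in $I_i$. That number is binomial with mean at most $Ln/k$.

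Apply Bernstein's inequality and a union bound over $i\le k$ and $n\le n_1$. The number of these pairs and $\delta^{-1}$ are polynomial in $k$. So for $C$ large enough, with probability at least $1-\delta^2$, all these pairs satisfy
\begin{equation}\label{eq:good}
|S_{i,n}|\le C\Big(\sqrt{n\Lambda/n_1}+\delta\Lambda\Big),\qquad V_{i,n}\le C\big(n/n_1+\delta^2\Lambda\big).
\end{equation}
Let $G$ be the event that $N\le n_1$ and that~\eqref{eq:good} holds at $n=N$ for every $i$. It is determined by the run, and
\begin{equation}\label{eq:Gc}
\PP(G^c)\le p(n_1)+\delta^2=o(\delta\Lambda^{-\beta}).
\end{equation}

\medskip\noindent\emph{Step 2: the curvature is small.}
Put
$$W_i=\tfrac12(Z_i^+-Z_i^-)=e^{-V_i}\sinh S_i,\qquad H_i=e^{-V_i}(\cosh S_i-1)\ge0 .$$
We have $\frac12(Z_i^++Z_i^-)-1=H_i-(1-e^{-V_i})\ge H_i-V_i$. Hence~\eqref{eq:curv}, \eqref{eq:good} and~\eqref{eq:dom} give
$$\MM[H]\le3\PP(G^c)+C\,\EE\min(N/n_1,1)+C\delta^2\Lambda .$$
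By~\eqref{eq:moments}, \eqref{eq:scales} and~\eqref{eq:Gc},
\begin{equation}\label{eq:H}
\MM[H]=o(\delta\Lambda^{-\beta}).
\end{equation}

\medskip\noindent\emph{Step 3: long runs.}
The identity $\sinh^2=(\cosh-1)^2+2(\cosh-1)$ and $V_i\ge0$ give $|W_i|\le H_i+\sqrt{2H_i}$. By the Cauchy--Schwarz inequality and~\eqref{eq:dom},
\begin{equation}\label{eq:long}
\MM\big[|W|\one_{N>n_2}\big]\le\MM[H]+\sqrt{6\,p(n_2)\,\MM[H]}=o(\delta).
\end{equation}
The last equality uses~\eqref{eq:H} and $p(n_2)=o(\delta\Lambda^\beta)$.

\medskip\noindent\emph{Step 4: short runs with a matching.}
Two draws fall in the same cell with probability at most $L/k$. Hence
$$\PP(U^c)\le p(k^{1/4})+Lk^{-1/2}=o(1/\Lambda).$$
On $G\cap\{N\le n_2\}$, the bound~\eqref{eq:good} reads $|S_i|\le C(\Lambda^{-\beta}\sqrt{N/n_2}+\delta\Lambda)$. This is at most $1$ for large $k$, and then $|W_i|\le2|S_i|$. By~\eqref{eq:dom}, \eqref{eq:moments} and~\eqref{eq:scales},
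\begin{equation}\label{eq:short}
\MM\big[|W|\one_{U^c}\one_{N\le n_2}\big]\le C\Lambda^{-\beta}\,\EE\sqrt{\min(N/n_2,1)}+C\delta\Lambda\,\PP(U^c)=o(\delta).
\end{equation}

\medskip
Adding~\eqref{eq:nomatch}, \eqref{eq:long} and~\eqref{eq:short} gives $\MM[W]\le\omega\delta(1-\kappa)+o(\delta)$. On the other hand, \eqref{eq:slope} and~\eqref{eq:Gc} give $\MM[W]\ge\omega\delta-o(\delta)$. This is impossible, since $\omega\kappa>0$.
\end{proof}

Because this bound is local, it also applies to individual margins.

\begin{theorem}[Lower bound]\label{th:lower}
Let $s>0$, $L>1$ and $a,b\in(0,1)$ with $a+b>1$. For every exact simulator and every non-uniform $g\in\FF_b$:
\begin{enumerate}
\item $\displaystyle\limsup_{n\to\infty}\ n^{\frac s{2s+1}}(\log n)^{\frac s{2s+2}}\sup_{f\in\FF_a}\PP_{f,g}(N>n)>0$.
\item For every positive sequence $\varepsilon_n=o(\rho(n))$, the set of $f$ such that $\PP_{f,g}(N>n)=O(\varepsilon_n)$ is meagre in $\FF_a$.
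\item For all $f$ in a dense $G_\delta$ subset of $\FF_a$, we have $\EE_{f,g}N^t=\infty$ for every $t>s/(2s+1)$. In particular $\EE_{f,g}\sqrt N=\infty$.
\end{enumerate}
\end{theorem}
\begin{proof}
The first point follows from~\eqref{eq:reduction} and Property~\ref{prop:local} with $\mathcal O=\FF_a$.

The event $\{N>n\}$ involves at most $n$ draws from $f$, so its probability is continuous in $f$. For each integer $m$, the set of $f$ with $\PP_{f,g}(N>n)\le m\varepsilon_n$ for all $n$ is therefore closed. By Property~\ref{prop:local} it has empty interior. The union over $m$ is the set in the second point.

If $\EE_{f,g}N^t<\infty$ for some $t>\gamma$, then $\PP_{f,g}(N>n)=O(n^{-t})=O(\rho(n)/\log n)$. The third point thus follows from the second and Baire's theorem.
\end{proof}

\begin{rem}[Meaning of the lower bound]
Theorem~\ref{th:lower} concerns the tail of one simulator as $n\to\infty$, and its proof uses that tail at several values of $n$. It does not bound the error of a procedure tuned to a single budget, which is why it is compatible with Property~\ref{prop:approx}.
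\end{rem}

\subsection{A characterization of independence}

Independence and indetermination both act on the values of the two densities, point by point. We end by considering all coupling functions of this kind.

\begin{mydef}[Pointwise coupling function]
A function $\mathcal C:[a,L]\times[b,L]\to[0,\infty)$ is a pointwise coupling function if $\mathcal C(f(x),g(y))$ has margins $f$ and $g$ for all step densities $f,g$ with values in these two intervals.
\end{mydef}

\begin{theorem}[Independence is the only exception]\label{th:indep}
Let $s,L,a,b$ be as in Theorem~\ref{th:lower}, and let $\mathcal C$ be a pointwise coupling function other than $\mathcal C(u,v)=uv$. Then the conclusions of Theorem~\ref{th:lower} hold for every simulator which, for all $(f,g)\in\FF_a\times\FF_b$, stops almost surely and has output density $\mathcal C(f(x),g(y))$.
\end{theorem}
\begin{proof}
Every $v\in[b,L]$ is a value of some admissible step density $g$. So $\int\mathcal C(f(x),v)\diff x=v$ for every admissible step density $f$. Taking $f=1$ gives $\mathcal C(1,v)=v$. Taking $f$ with two values $u<1<u'$ gives
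$$\frac{\mathcal C(u,v)-v}{u-1}=\frac{\mathcal C(u',v)-v}{u'-1}.$$
Hence $\mathcal C$ is affine in $u$. By symmetry it is affine in $v$ and $\mathcal C(u,1)=u$. Therefore
$$\mathcal C(u,v)=uv+t(u-1)(1-v)$$
for some real $t$, and $t\ne0$ by assumption. Indetermination is the case $t=1$.

For non-uniform $g\in\FF_b$, let $J=\{y:t(1-g(y))>0\}$ and $\tau=\int_Jt(1-g)$. Since $g$ takes values on both sides of $1$, we have $\tau>0$. With $\lambda=\tau+\int_Jg$ and $\kappa=\tau/\lambda$,
$$\int_J\mathcal C(f(x),g(y))\diff y=\lambda\big(f(x)-\kappa\big).$$
This replaces~\eqref{eq:reduction} in the proof of Theorem~\ref{th:lower}.
\end{proof}

\section{Conclusion}

The dependence of indetermination on its margins can be measured in draws. For margins in a known H\"older ball of order $s$, with known lower bounds $a,b<1$ whose sum exceeds $1$, the optimal uniform tail of the cost of one exact draw has order $n^{-s/(2s+1)}(\log n)^{-s/(2s+2)}$. Exact simulation is impossible without a bound on the smoothness, and also without slack when the ball is large.

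Independence costs two draws. It is the only pointwise coupling function that can be simulated on these classes with a finite expected cost for every pair of margins. Finite alphabets give no sign of this gap, since indetermination with a known slack has exponential tails there.

\appendix
\section{Proof of Lemma~\ref{lem:amp}}\label{app:amp}

\begin{proof}
Let $d=\lceil K\rceil\le2K$, so that $d|\epsilon|\le1/8$. It suffices to produce a sign of mean $d\epsilon$. We then keep it with probability $K/d$ and otherwise replace it by a fair sign.

\medskip\noindent\emph{A nonlinear amplification.}
Add input signs until the sum reaches $\pm d$. By the gambler's ruin formula, the sign of the final sum has mean
$$\zeta=\tanh(d\operatorname{artanh}\epsilon).$$
Since $\tanh$ is subadditive on $[0,\infty)$, we have $|\zeta|\le d|\epsilon|\le1/8$.

As $|\epsilon|\le1/16$, every atom of a sum of $m$ input signs has mass $O(m^{-1/2})$. So for a large enough absolute integer $C$, a stretch of $Cd^2$ steps moves the sum by at least $2d$ with probability at least $1/2$. The duration of the walk therefore has norm $O(d^2)$.

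Apply Lemma~\ref{lem:NP} to $p\mapsto\frac12+4(p-\frac12)$ on $[\frac7{16},\frac9{16}]$. It turns signs of mean $\zeta$ into a sign of mean $4\zeta$.

\medskip\noindent\emph{Inversion.}
We have $d\epsilon=h(\zeta)$, where $h(\zeta)=d\tanh(d^{-1}\operatorname{artanh}\zeta)$. This function is holomorphic near the complex disc $|\zeta|\le1/2$. On that disc, comparison of power series and convexity of $\tan$ give
$$|h(\zeta)|\le d\tan\big(d^{-1}\operatorname{artanh}\tfrac12\big)\le\tan\big(\operatorname{artanh}\tfrac12\big)<1 .$$
By Cauchy's estimate, $h(\zeta)=\sum_{i\ge1}h_i\zeta^i$ with real coefficients satisfying $|h_i|\le2^i$.

Choose $i\ge1$ with probability $|h_i|4^{-i}\le2^{-i}$, and return the sign of $h_i$ times a product of $i$ independent signs of mean $4\zeta$. With the remaining probability return a fair sign. The result has mean $\sum_ih_i\zeta^i=d\epsilon$.

The number of factors has bounded norm, and so does the number of walks used for each factor. Two applications of Lemma~\ref{lem:comp} give $\|T\|\le Cd^2\le4CK^2$.
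\end{proof}

\end{document}
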